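# The Cramér–Rao Gap in Poisson Multiway Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

López, Prasadan, Llosa-Vite, Lehoucq and Dunlavy showed that the factors of a rank-one Poisson tensor can be estimated with mean squared error within logarithmic factors of the Cramér–Rao bound. We ask how large the worst-case ratio of these two quantities must be at higher ranks, for the best of all estimators. For an $I\times\cdots\times I$ tensor of order $N\ge3$ with bounded positive factors, this *Cramér–Rao gap* has order $\sqrt I$ at rank two. It is at least of order $\sqrt I$ at rank three and $I^{N/2}$ at rank four. From rank five on it has order $I^{N-1}$, the largest possible. Thus no estimator is uniformly near-efficient beyond rank one. The rank-two result comes from matching minimax bounds that identify the term missing from the Cramér–Rao bound. These hold at every fixed rank under a condition on two modes, and a spectral estimator attains them. Shifted-Poisson regression does not: its gap at rank two is $I$, up to a logarithm.

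## 1 Introduction

A canonical polyadic (CP) model for count data is usually fitted for the sake of its factors, and the Cramér–Rao lower bound (CRLB) is the standard benchmark for their accuracy. López et al. [1] proposed a finite-sample reading of this benchmark. They call an estimator *near-efficient* if its mean squared error (MSE) matches the trace of the pseudo-inverse of the Fisher information matrix (FIM) up to constants and logarithms. They proved that a shifted-Poisson likelihood estimator is near-efficient at rank one. At ranks two and five they observed a discrepancy in simulations, attributed it to degeneracy, and asked for better estimators.

Degeneracy alone does not explain a discrepancy, because it inflates the CRLB as well as the error. This suggests a question about the model itself: *by what factor can the CRLB understate the error of the best estimator?*

We determine this factor up to constants at rank two and at every rank from five on. At ranks three and four we prove polynomial lower bounds, but do not match them. Two mechanisms are responsible. At rank two, the FIM credits the data with information that can be used only after a weak direction in $\mathbb R^I$ has been located. From rank four on, two distant decompositions can both have a small CRLB while generating nearly the same tensor.

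Section 2 states the results. Sections 3–5 bound the FIM, the MSE and the minimax risk. Section 6 determines the gap, and Section 7 treats shifted-Poisson regression. Section 8 collects the required lemmas, and Section 9 lists what remains open.

### 1.1 Related Work

The Poisson CP information matrix is computed in [2], and Gaussian CRLBs appear in [3, 4]. Theorem 2(a) is an order-of-magnitude Poisson counterpart of the closed forms in [4]. The splitting of the Jacobian in Lemma 1 is familiar from work on condition numbers [5]. Recent minimax results for count tensors concern the tensor rather than its factors [6, 7]. They include a logarithm-free rate at rank one [7], and we claim no novelty at that rank.

Our estimator is a version of the matrix pencil method that goes back to Jennrich and Harshman [8]. Polynomial sample bounds and perturbation bounds for CP factors are given in [9, 10, 11]. A pencil fixed in advance can be much worse conditioned than the decomposition [12], so we choose it from the data.

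The closest statistical work is that of Abraham, Gassiat and Naulet [13] on two-state hidden Markov models. They obtain a sixth-power dependence on the separation, analogous to the second term of (4) when all three separations agree. We borrow their centered parametrization and their idea of learning a separating direction from an independent sample. Their guarantees require this direction to have correlation bounded away from zero with the true one. Our gap arises when that correlation tends to zero.

The loss of information is an instance of the Neyman–Scott phenomenon [14]. A term of the same form occurs in singular subspace estimation [15], and the bias in Section 7 is related to that of heteroskedastic PCA [16]. The rank-five construction rests on the fact, analyzed by ten Berge [17], that a $3\times3\times5$ array can have six isolated decompositions. We know of no earlier determination of the gap at any rank above one.

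## 2 Main Results

### 2.1 The Cramér–Rao Gap

Fix $N\ge3$, $R\ge1$ and $0<\beta<\alpha$. For $\theta=(u_r^{(n)})\in\Theta_R:=[\beta,\alpha]^{NIR}$ we observe independent counts

$$\mathcal X\sim\mathrm{Poisson}(\tau\mathcal M_\theta),\qquad \mathcal M_\theta=\sum_{r=1}^R u_r^{(1)}\circ\cdots\circ u_r^{(N)}.\tag{1}$$

The exposure $\tau$ is known, and $T:=\tau I^N$ is the order of the total count. The model of [1] has $\tau=1$. We assume throughout that $T\ge I$ and that $I$ exceeds a constant. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $N,R,\alpha,\beta$ and the number $\kappa$ in Definition 2.

As in [1], we rescale each component so that its $N$ factors have equal Euclidean norm. The loss $d(\theta',\theta)$ is the Euclidean distance between the rescaled parameters, minimized over permutations of the components. Estimators may be randomized. They take values in $\Theta_R$, which costs at most a factor of two in $d$. We call $\theta$ *regular* if the kernel of its FIM $\mathcal I_\theta$ consists only of the rescalings of factors within components.

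**Definition 1.** The *gap* of an estimator on a set $\Theta\subset\Theta_R$, and the *Cramér–Rao gap* of $\Theta$, are

$$G(\hat\theta;\Theta)=\sup_{\theta\in\Theta\text{ regular}}\frac{\mathbb E_\theta\, d(\hat\theta,\theta)^2}{\operatorname{tr}(\mathcal I_\theta^\dagger)},\qquad G(\Theta)=\inf_{\hat\theta}G(\hat\theta;\Theta).$$

Uniform near-efficiency requires a polylogarithmic gap.

**Theorem 1 (Size of the gap).** *The gap $G(\Theta_R)$ satisfies the following bounds.*

| Rank | General $T\ge I$ | Case $\tau=1$ |
|---|---|---|
| $R=1$ | $\lesssim1$ | $\lesssim 1$ |
| $R=2$ | $\asymp\min\{\sqrt I,\,T/I\}$ | $\asymp\sqrt I$ |
| $R=3$ | $\gtrsim\min\{\sqrt I,\,T/I\}$ | $\gtrsim\sqrt I$ |
| $R=4$ | $\gtrsim\min\{\sqrt T,\,T/I\}$ | $\gtrsim I^{N/2}$ |
| $R\ge5$ | $\asymp T/I$ | $\asymp I^{N-1}$ |

An estimator that ignores the data has gap $O(T/I)$ at every rank. The theorem is unchanged if we keep only parameters that satisfy Kruskal's uniqueness condition. For $R\ge2$ these are dense, and both the risk and the CRLB are continuous on the regular set.

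### 2.2 Minimax Rates for Multiway Analysis

From now on, $\langle\cdot,\cdot\rangle$ is the *average* of entrywise products and $\|\cdot\|$ is its norm, so $\|\mathbf 1\|=1$. Contractions, operator norms and singular values use this inner product. A *margin* of a tensor is its average over the modes not kept. Coefficient vectors $c\in\mathbb R^R$ keep the Euclidean norm $|c|$.

Define *profiles* $p_r^n=u_r^{(n)}/\langle u_r^{(n)},\mathbf 1\rangle$ and *weights* $w_r=\prod_n\langle u_r^{(n)},\mathbf 1\rangle$, so that

$$\mathcal M_\theta=\sum_r w_r\,p_r^1\circ\cdots\circ p_r^N.\tag{2}$$

Let $\rho(\theta',\theta)^2$ be the minimum, over relabelings of the components, of $\sum_r\big(|w'_r-w_r|^2+\sum_n\|p_r'^n-p_r^n\|^2\big)$. Passing between rescaled factors and $(w,p)$ involves only means and norms that stay in a compact subset of $(0,\infty)$. Both directions are therefore Lipschitz, and

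$$d^2\asymp I\rho^2,\qquad \rho\lesssim1.\tag{3}$$

We thus compare $\mathbb E\rho^2$ with $\mathrm{CR}(\theta):=\operatorname{tr}(\mathcal I_\theta^\dagger)/I$.

For $R\ge2$, the *width* and *thickness* of mode $n$ are

$$D_n=\max_{r,s}\|p_r^n-p_s^n\|,\qquad H_n=\min_{|c|=1}\Big\|\sum_r c_rp_r^n\Big\|.$$

**Definition 2.** Fix any sufficiently large constant $\kappa$. For $1\ge\delta_1\ge\delta_2\ge\delta_3>0$, let $\Theta_R(\delta)$ consist of those $\theta\in\Theta_R$ for which, in some ordering of the modes,

- $H_n\ge\delta_n/\kappa$ and $D_n\le\kappa\delta_n$ for $n=1,2$;
- $D_n\le\kappa\delta_2$ for $n\ge3$;
- $\delta_3/\kappa\le\min_{r\ne s}\max_{n\ge3}\|p_r^n-p_s^n\|\le\kappa\delta_3$.

Put $\Theta_R^*=\bigcup_\delta\Theta_R(\delta)$.

In words, the two widest modes have thickness comparable to their width. The factors may be arbitrarily close to collinear in any or all modes. At rank two this is no restriction: Section 3 shows that $\Theta_2^*$ contains every regular parameter.

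**Theorem 2 (The CRLB and the true rate).** *Let $R\ge2$. There are constants $0<c_0<1<C_0$ such that the following hold.*

*(a) Every $\theta\in\Theta_R(\delta)$ is regular, and*

$$\mathrm{CR}(\theta)\asymp \mathrm{CR}_\delta:=\frac{I}{T\delta_2^2}+\frac1{T\delta_1^2\delta_2^2\delta_3^2}.\tag{4}$$

*(b) If $T\delta_1^2\delta_2^2\ge C_0I$, then*

$$\inf_{\hat\theta}\sup_{\theta\in\Theta_R(\delta)}\mathbb E\rho(\hat\theta,\theta)^2\asymp\min\Big\{1,\ \mathrm{CR}_\delta+\frac{I}{T^2\delta_1^4\delta_2^2\delta_3^4}\Big\}.\tag{5}$$

*One estimator, which uses neither $\delta$ nor the ordering of the modes, attains this rate.*

*(c) If $T\delta_1^2\delta_2^2\le c_0I$, then the minimax risk is of order one.*

**Corollary 1.** *For every $R\ge2$, we have $G(\Theta_R^*)\asymp\min\{\sqrt I,T/I\}$.*

### 2.3 Shifted-Poisson Regression

Let $\tau=1$. The rank-two version of the near-efficient estimator of [1] is

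$$\tilde\theta\in\operatorname*{argmax}_{\theta'\in\Theta_2}\ \sum_{\mathbf i}\big[(x_{\mathbf i}+1)\log(m'_{\mathbf i}+1)-(m'_{\mathbf i}+1)\big],\tag{6}$$

where $m'_{\mathbf i}$ are the entries of $\mathcal M_{\theta'}$.

**Theorem 3.** *For even $I$, we have $I\lesssim G(\tilde\theta;\Theta_2)\lesssim I\log I$.*

At the parameters used for this lower bound, $\tilde\theta$ is inconsistent, whereas the estimator of Theorem 2 has risk $O(\mathrm{CR}(\theta))=O(1/I)$.

### 2.4 Discussion

Take $\delta_1=\delta_2=1$ and put $s=T\delta_3^2$. Apart from the term $I/T$, the CRLB is $1/s$ and the true rate is $\min\{1,\,1/s+I/s^2\}$. The third mode makes the decomposition identifiable, but the direction in which its profiles differ must first be found among $I$ coordinates. At $s=\sqrt I$ the CRLB predicts consistent estimation, and no estimator is consistent.

The independent uniform factors in the simulations of [1] have $\delta\asymp(1,1,1)$ with probability tending to one. There (5) agrees with the CRLB up to a constant. So the obstructions proved here do not account for the discrepancy in those particular simulations.

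## 3 Fisher Information Bounds

Let $\dot{\mathcal M}$ be the derivative of (2) along $(\dot w,\dot p)$, where each $\dot p_r^n$ has mean zero. Put $|(\dot w,\dot p)|^2=\sum_r\dot w_r^2+\sum_{r,n}\|\dot p_r^n\|^2$ and

$$\lambda_0=\inf\frac{\|\dot{\mathcal M}\|}{|(\dot w,\dot p)|},\qquad \lambda_1=\min_n\min_{|c|=1}\Big\|\sum_rc_r\bigotimes_{m\ne n}p_r^m\Big\|.$$

Lemma 1 gives $\mathrm{CR}(\theta)\asymp T^{-1}(I\lambda_1^{-2}+\lambda_0^{-2})$.

We need two facts about a pair of components. First, if $p,p'$ are vectors or tensors with mean one and bounded norm, then

$$\|xp+yp'\|\gtrsim(|x|+|y|)\,\|p-p'\|.\tag{7}$$

Indeed, $|x+y|\le\|xp+yp'\|$ and $xp+yp'=(x+y)p'+x(p-p')$, and the same holds with the roles exchanged.

Second, put $w=w_1+w_2$, $\pi=w_1/w$, $\mu_n=\pi p_1^n+(1-\pi)p_2^n$ and $a_n=\sqrt{\pi(1-\pi)}\,(p_1^n-p_2^n)$. Let $\zeta$ equal $\zeta_1=\sqrt{(1-\pi)/\pi}$ with probability $\pi$, and $\zeta_2=-1/\zeta_1$ otherwise. Then $p_j^n=\mu_n+\zeta_ja_n$, and the first two components sum to

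$$w\,\mathbb E\big[(\mu_1+\zeta a_1)\circ\cdots\circ(\mu_N+\zeta a_N)\big],\qquad \mathbb E\zeta=0,\quad\mathbb E\zeta^2=1.\tag{8}$$

*Proof of Theorem 2(a).* It suffices to show that $\lambda_1\asymp\delta_2$ and $\lambda_0\asymp\delta_1\delta_2\delta_3$. Taking the margin in mode 1 or 2 gives $\lambda_1\ge\min(H_1,H_2)\gtrsim\delta_2$. Omitting mode 1 and taking $c\propto(1,-1,0,\dots,0)$ gives $\lambda_1\lesssim\delta_2$.

Label the pair that attains the minimum in Definition 2 as $1,2$. Vary $\pi$ in (8), keeping $w,\mu_n,a_n$ fixed. Only terms with at least three factors $a_n$ change, and each has norm $O(\delta_1\delta_2\delta_3)$. Since $\dot w_1=w$, we get $\lambda_0\lesssim\delta_1\delta_2\delta_3$.

For the reverse inequality, take any $(\dot w,\dot p)$ and put $\epsilon=\|\dot{\mathcal M}\|/(\delta_1\delta_2\delta_3)$. Let $(g_r)$ and $(g_r')$ be the bases dual to $(p_r^1)$ and $(p_r^2)$, so that $\|g_r\|\lesssim1/\delta_1$ and $\|g_r'\|\lesssim1/\delta_2$. Write $Q_r=p_r^3\circ\cdots\circ p_r^N$. For $r\ne s$, contracting $\dot{\mathcal M}$ with $g_r$ and $g_s'$ gives

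$$\big\|w_s\langle g_r,\dot p_s^1\rangle Q_s+w_r\langle g_s',\dot p_r^2\rangle Q_r\big\|\lesssim\delta_3\epsilon.$$

Since $\|Q_r-Q_s\|\gtrsim\delta_3$, (7) shows that both inner products are $O(\epsilon)$.

Next contract with $g_r$ and take the margin in a mode $n\ge2$. With $y_r=\dot w_r+w_r\langle g_r,\dot p_r^1\rangle$, this gives

$$\Big\|y_rp_r^n+w_r\dot p_r^n+\sum_{s\ne r}w_s\langle g_r,\dot p_s^1\rangle p_s^n\Big\|\lesssim\delta_2\epsilon.$$

Pairing with $\mathbf 1$ gives $y_r=O(\epsilon)$, and hence $\|\dot p_r^n\|=O(\epsilon)$. For $n=2$, pairing with $g_r'$ gives $\langle g_r',\dot p_r^2\rangle=O(\epsilon)$. Exchanging modes 1 and 2 gives $\|\dot p_r^1\|=O(\epsilon)$ and $\dot w_r+w_r\langle g_r',\dot p_r^2\rangle=O(\epsilon)$. Thus $|(\dot w,\dot p)|\lesssim\epsilon$. ∎

For $R=2$, (7) gives $H_n\asymp D_n$. Order the modes by decreasing width. If $D_3=0$, varying $\pi$ leaves (8) unchanged, so $\theta$ is not regular. Otherwise $\theta\in\Theta_2(\delta)$ with $\delta_n=\min(1,D_n)$. Hence $\Theta_2^*$ is exactly the regular set.

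## 4 Mean Squared Error Bounds

For $\mathcal Y=\mathcal X/\tau$ and a fixed tensor $\mathcal F$, the Poisson variance formula and Bernstein's inequality give

$$\operatorname{Var}\langle\mathcal Y,\mathcal F\rangle\lesssim\|\mathcal F\|^2/T,\tag{9}$$

$$\mathbb P\Big(|\langle\mathcal Y-\mathcal M,\mathcal F\rangle|>C\|\mathcal F\|\sqrt{s/T}+C\|\mathcal F\|_\infty\, s/T\Big)\le2e^{-s}.\tag{10}$$

Assign each counted event at random to one of four groups, and rescale. This produces independent tensors $\mathcal Y_1,\dots,\mathcal Y_4$, each with mean $\mathcal M$ and satisfying (9) and (10).

*Proof of the upper bound in Theorem 2(b).* We define the estimator and analyze it step by step. If an operation is undefined, the output is a fixed point of $\Theta_R$.

**Step 1: choose two modes.** Use $\mathcal Y_1$ and Lemma 2 to estimate every two-way margin $M_{mn}$ of $\mathcal M$. Choose the pair that maximizes the singular value $\sigma_R(\hat M_{mn})$. Let $V_m,V_n$ be the leading $R$-dimensional singular subspaces of this matrix.

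Let $E_1$ be the event that all operator norm errors are at most $c\delta_1\delta_2$, for a small constant $c$. If $C_0$ is large, Lemma 2 gives $\mathbb P(E_1^c)\lesssim1/(T\delta_1^2\delta_2^2)$. On $E_1$, Lemma 3 shows that the chosen pair $m<n$ satisfies

$$\delta_1\delta_2\lesssim\sigma_R(M_{mn})\lesssim\min(H_m\delta_2,\ H_n\delta_1).$$

If this pair is not $(1,2)$, then mode 1 or 2 is among the remaining modes, and it separates all components by $\gtrsim\delta_2$. We may therefore rename the chosen modes $1,2$ and retain

$$H_1\gtrsim\delta_1,\qquad H_2\gtrsim\delta_2,\qquad\|q_r-q_s\|\gtrsim\delta_3\quad(r\ne s),$$

where $q_r=(p_r^3,\dots,p_r^N)$ lies in the orthogonal direct sum of the remaining modes. Nothing else from Definition 2 is used below.

A vector $v$ in the range of $M_{12}$ equals $M_{12}y$ with $\|y\|\le\|v\|/\sigma_R(M_{12})$. Hence $\operatorname{dist}(v,V_1)\le2\|\hat M_{12}-M_{12}\|_{\rm op}\|y\|\le\|v\|/2$, and likewise in mode 2. So $V_1$ and $V_2$ have bases $(g_r)$ and $(g_r')$ dual to $(p_r^1)$ and $(p_r^2)$, with $\|g_r\|\lesssim1/\delta_1$ and $\|g_r'\|\lesssim1/\delta_2$. These bases are used only in the analysis.

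**Step 2: find separating directions.** Contract $\mathcal Y_2$ with a vector of $V_1$ in mode 1, or of $V_2$ in mode 2, and list the margins of the result in modes $3,\dots,N$. Let $F$ be a $2R$-dimensional space containing all such lists. Let $\Pi_F$ be the projection onto it, and put

$$\gamma=\min_{r\ne s}\|\Pi_F(q_r-q_s)\|.$$

The choice $g_r/w_r-g_s/w_s\in V_1$ shows that $F$ contains $v+\xi$, where $v=q_r-q_s$ and $\xi$ is centered. By (9), $\xi$ has variance $O(1/(T\delta_1^2))$ in each unit direction. Let $E_2$ be the event that $|\langle\xi,v\rangle|\le\|v\|^2/2$ for every pair. Chebyshev's inequality gives $\mathbb P(E_1\setminus E_2)\lesssim1/(T\delta_1^2\delta_3^2)$. On $E_2$ we have $\|\Pi_Fv\|\ge\|v\|^2/(2\|v+\xi\|)$. Since $\mathbb E\|\xi\|^2\lesssim I/(T\delta_1^2)$,

$$\mathbb E[\gamma^{-2};E_1\cap E_2]\lesssim\frac1{\delta_3^2}+\frac{I}{T\delta_1^2\delta_3^4}.\tag{11}$$

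**Step 3: choose and diagonalize a pencil.** For $f=(f_3,\dots,f_N)\in F$, let $\tilde f$ be the tensor with entries $\sum_{n\ge3}f_n(i_n)$. Define bilinear forms on $V_1\times V_2$ by

$$S(g,g')=\langle\mathcal Y_3,g\circ g'\circ\mathbf 1\rangle,\qquad S_f(g,g')=\langle\mathcal Y_3,g\circ g'\circ\tilde f\rangle.$$

Take a net of the unit sphere of $F$, with small mesh and cardinality depending only on $R$. Choose the $f$ in the net that maximizes the least distance between eigenvalues of the pencil $S_f-\nu S$. Let $\hat g_r\in V_1$ and $\hat g_r'\in V_2$ be its left and right eigenvectors, paired by eigenvalue.

In the dual bases, $S$ and $S_f$ have conditional means $W=\operatorname{diag}(w_r)$ and $W\Lambda_f$, where $\Lambda_f=\operatorname{diag}(\langle f,q_r\rangle)$. Let $\epsilon$ be the largest deviation in operator norm from these means, over $S$ and all $f$ in the net. By (9), its conditional second moment is $O(1/(T\delta_1^2\delta_2^2))$. Put $\eta=\epsilon/\gamma$.

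Suppose that $\eta$ is below a small constant. Then $S^{-1}S_f$ and $S^{-\top}S_f^\top$ both equal $\Lambda_f+O(\epsilon)$. By Gershgorin's theorem, their eigenvalues can be matched with those of $\Lambda_f$ to within $O(\epsilon)$. A random unit vector of $F$ has, with positive probability, inner product $\gtrsim\gamma$ in absolute value with every $q_r-q_s$. Some net point therefore does too, and hence so does the chosen $f$.

The Gershgorin discs are then disjoint, so the eigenvalues are real and simple. In the eigenvector equation for the $r$th eigenvalue, each coordinate other than the $r$th is $O(\eta)$ times the norm of the eigenvector. After relabeling and scaling,

$$\hat g_r=g_r+\sum_sO(\eta)g_s,\qquad\hat g_r'=g_r'+\sum_sO(\eta)g_s'.$$

**Step 4: recover the components.** For each $n$, contract $\mathcal Y_4$ with $\hat g_r$ or $\hat g_r'$, in a mode other than $n$, and let $y_r^n$ be the margin in mode $n$. Set

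$$\hat p_r^n=\frac{y_r^n}{\langle y_r^n,\mathbf 1\rangle},\qquad\hat w_r=\frac{\langle y_r^1,\mathbf 1\rangle\langle y_r^2,\mathbf 1\rangle}{S(\hat g_r,\hat g_r')}.$$

These quantities do not depend on how the eigenvectors are scaled. Output a point $\hat\theta\in\Theta_R$ nearest to $(\hat w,\hat p)$ in $\rho$.

Let $\eta'$ be the largest deviation of any $y_r^n$ from its conditional mean. When $\eta$ is small, (9) bounds its conditional second moment by $O(I/(T\delta_2^2))$. Moreover, $\|y_r^n-w_rp_r^n\|\lesssim\eta+\eta'$ and $S(\hat g_r,\hat g_r')=w_r+O(\eta)$. Hence, on $E_1\cap E_2$,

$$\rho(\hat\theta,\theta)\lesssim\eta+\eta'.\tag{12}$$

If $\eta$ or $\eta'$ is not small, (12) holds because $\rho\lesssim1$; in the former case we set $\eta'=0$. Squaring, using (11), and adding the two failure probabilities proves the upper bound in (5). ∎

When $T\ge I^3$, as in [1], Lemma 2 allows the raw margins in Step 1. Computing $(\hat w,\hat p)$ then takes only contractions, singular value decompositions and eigenproblems of fixed size.

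The proof also gives a deterministic bound. For $\theta\in\Theta_R(\delta)$ and every $\theta'\in\Theta_R$,

$$\rho(\theta',\theta)\lesssim\frac{\|\mathcal M_{\theta'}-\mathcal M_\theta\|}{\delta_1\delta_2\delta_3}.\tag{13}$$

To see this, run Steps 3 and 4 on $\mathcal M_{\theta'}$, with $V_n=\operatorname{span}_r(p_r^n)$ and with $F$ containing every $q_r$. Then $\eta+\eta'$ is bounded by a multiple of the right side of (13), which we may assume is small. The pencil is nonsingular with simple eigenvalues, so its eigenvectors are dual to the profiles of $\theta'$. Step 4 therefore returns $\theta'$ exactly, and (12) applies.

## 5 Minimax Lower Bounds

We use two standard tools [18, Chapter 2]. Each gives minimax risk $\gtrsim h^2$.

- *Le Cam's method* applies when two priors have supports at $\rho$-distance at least $h$ and their mixture laws are at total variation distance at most $1/2$.
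- *Assouad's lemma* applies to a family indexed by $\{\pm1\}^k$ when $\rho^2$ is at least $h^2/k$ times the Hamming distance and neighbors have Kullback–Leibler (KL) divergence at most $1/2$.

In our model, $\mathrm{KL}(P_\theta\|P_{\theta'})\lesssim T\|\mathcal M_\theta-\mathcal M_{\theta'}\|^2$.

Put $\bar w=((\alpha+\beta)/2)^N$. Weights near $\bar w$ and profiles entrywise near $\mathbf 1$ define a point of $\Theta_R$ through $u_r^{(n)}=w_r^{1/N}p_r^n$. Let $k=\lfloor I/(2R)\rfloor$ and

$$x_\sigma=\sqrt{I/(2k)}\,(\sigma_1,-\sigma_1,\dots,\sigma_k,-\sigma_k,0,\dots,0),\qquad\sigma\in\{\pm1\}^k.$$

Let $z_1=x_{(1,\dots,1)}$, and let $z_2,\dots,z_R$ be its shifts to disjoint blocks. These vectors are orthonormal, with mean zero and bounded entries.

*Proof of the lower bounds in Theorem 2.* Fix a small constant $\varepsilon_0$, independent of $\kappa$. All profiles in modes $n\ge4$ will equal $\mathbf 1$. For $r\ge3$ and $n\le3$, put $w_r=\bar w$ and $p_r^n=\mathbf 1+\varepsilon_0\delta_nz_r$. Define the first two components by (8), with

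$$w=2\bar w,\qquad\pi=\tfrac12+h,\qquad\mu_n=\mathbf 1,\qquad a_n=\varepsilon_0\delta_nx_{\sigma^n}\quad(n\le3),$$

where $0\le h\le\varepsilon_0$. For $n\le3$,

$$\Big\|\sum_rc_rp_r^n\Big\|^2=\Big(\sum_rc_r\Big)^2+\varepsilon_0^2\delta_n^2\Big((\zeta_1c_1+\zeta_2c_2)^2+\sum_{r\ge3}c_r^2\Big).$$

These parameters therefore lie in $\Theta_R(\delta)$ when $\kappa$ is large. Comparing largest weights shows that those with $\pi=\frac12$ and those with $\pi=\frac12+h$ are at distance $\gtrsim h$, whatever the signs.

The components $r\ge3$ add independent counts with a fixed law. This cannot increase total variation or KL divergence, so we omit them. Regarding $a_n$ as a function of the $n$th index, the remaining mean is

$$2\tau\bar w\,(1+a_1a_2+a_1a_3+a_2a_3+\psi\, a_1a_2a_3),\qquad\psi=\mathbb E\zeta^3=O(h).\tag{14}$$

**One hidden direction.** Fix $\sigma^1,\sigma^2$ and draw $\sigma^3$ uniformly. Under the mixture, the $k$ pairs of slices $(2j-1,2j)$ of mode 3 are independent, and the other slices do not depend on $h$. The $j$th pair has mean $\mu+\sigma_j^3v_h$. Exchanging its two slices fixes $\mu$ and negates $v_h$. By (14),

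$$\sum\frac{v_h^2}{\mu}\lesssim\frac{T\delta_1^2\delta_3^2}{I},\qquad\sum\frac{(v_h-v_0)^2}{\mu}\lesssim\frac{h^2T\delta_1^2\delta_2^2\delta_3^2}{I}.$$

By Lemma 4, the KL divergence between the mixtures for $h$ and for $0$ is at most a constant times $h^2T\delta_1^2\delta_2^2\delta_3^2\min\{1,T\delta_1^2\delta_3^2/I\}$. Choose the largest $h\le\varepsilon_0$ for which this is below a small constant. Pinsker's inequality and Le Cam's method give, for every $\delta$,

$$\inf_{\hat\theta}\sup_{\Theta_R(\delta)}\mathbb E\rho^2\gtrsim\min\Big\{1,\ \frac1{T\delta_1^2\delta_2^2\delta_3^2}+\frac{I}{T^2\delta_1^4\delta_2^2\delta_3^4}\Big\}.\tag{15}$$

**The term $I/(T\delta_2^2)$.** Assume $T\delta_1^2\delta_2^2\ge I$. Take $h=0$, fix $a_2,a_3$, and let $a_1=\varepsilon_0\delta_1z_1+\epsilon x_\sigma$ with $\epsilon^2=cI/(T\delta_2^2)$. For small $c$ we have $\epsilon\le\varepsilon_0\delta_1/4$, so these parameters $\theta_\sigma$ remain in $\Theta_R(\delta)$. A nontrivial relabeling costs $\gtrsim\delta_1$, so $\rho(\theta_\sigma,\theta_{\sigma'})\gtrsim\epsilon\|x_\sigma-x_{\sigma'}\|$. Flipping one sign gives KL divergence $O(T\epsilon^2\delta_2^2/I)=O(c)$. Assouad's lemma gives risk $\gtrsim\epsilon^2$. Together with (15), this completes part (b).

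**Three hidden directions.** Now draw $\sigma^1,\sigma^2,\sigma^3$ independently and uniformly. Let $a_n'$ be an independent copy of $a_n$, and put $s_n=\langle a_n,a_n'\rangle$. The $\chi^2$ divergence of the mixture from the Poisson law with constant mean $2\tau\bar w$ satisfies

$$1+\chi^2=\mathbb E\exp\big(2\bar wT(s_1s_2+s_1s_3+s_2s_3+\psi^2s_1s_2s_3)\big).$$

Here $s_n=\varepsilon_0^2\delta_n^2\bar\sigma_n$, where the $\bar\sigma_n$ are independent averages of $k$ random signs. The exponent is at most $CT\delta_1^2\delta_2^2\sum_n\bar\sigma_n^2$. Also $\mathbb Ee^{tk\bar\sigma_n^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. If $T\delta_1^2\delta_2^2\le c_0I$ with $c_0$ small, the mixtures for $h=0$ and $h=\varepsilon_0$ are thus both within $1/4$ of the same law in total variation. Le Cam's method proves part (c). ∎

## 6 Gap Proofs

*Proof of Corollary 1.* Lemma 1 gives $\mathrm{CR}\gtrsim I/T$, so every estimator has gap $O(T/I)$. Now use the estimator of Section 4. If $T\delta_1^2\delta_2^2\ge C_0I$, its risk is at most a constant times

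$$\mathrm{CR}_\delta+\min\{1,I\,\mathrm{CR}_\delta^2\}\le(1+\sqrt I)\,\mathrm{CR}_\delta.$$

Otherwise, the arithmetic–geometric mean inequality and $\delta_3\le\delta_1$ give

$$\mathrm{CR}_\delta\ge\frac{2\sqrt I}{T\delta_1\delta_2^2\delta_3}\ge\frac{2\sqrt I}{T\delta_1^2\delta_2^2}\gtrsim I^{-1/2},$$

and the bound $\rho\lesssim1$ suffices. For the lower bound take $\delta=(1,1,I^{1/4}T^{-1/2})$. Then (15) is of order one, while $\mathrm{CR}_\delta=I/T+I^{-1/2}$. ∎

*Proof of Theorem 1.* For $R=1$, the margins of $\mathcal Y$ estimate $w_1p_1^n$ with MSE $O(I/T)$. Normalizing them and projecting onto $\Theta_1$ gives risk $O(I/T)$. The cases $R=2,3$ follow from Corollary 1, because $\Theta_2^*$ is the regular set and $\Theta_3^*\subset\Theta_3$. Let $R\ge4$.

**Six matrices.** Let $E\subset\mathbb R^4$ be the space of vectors with coordinate sum zero, and write $e_{ij}=e_i-e_j$. For $r=0,\dots,5$, let $(v_r,v_r')$ be, in order,

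$$(e_{14},e_{23}),\ (e_{13},e_{42}),\ (e_{12},e_{34}),\ (e_{34},e_{12}),\ (e_{42},e_{13}),\ (e_{23},e_{14}).$$

The matrices $v_r\circ v_r'$ have zero diagonal. Each off-diagonal position is occupied by exactly two of them, with opposite signs, and these pairings connect all six. Their only linear relation is therefore $\sum_rv_r\circ v_r'=0$, and any five are independent.

**Two decompositions.** Fix a small $t>0$. Put $s=0$ if $R=4$, and $s=-t$ if $R\ge5$. The functionals $\ell=(1,0,s,t)$ and $\ell'=(0,1,t,s)$ give $c_r:=\ell(v_r)\ell'(v_r')$ the values

$$(c_0,\dots,c_5)=\big((1-t)^2,\,-(1-s)^2,\,t-s,\,t-s,\,-t^2,\,s^2\big).$$

Fix an isometry $\iota:E\to\operatorname{span}(z_1,z_2,z_3)$ whose matrix does not depend on $I$. Put $Lv=\ell(v)\mathbf 1+\varepsilon_0\iota v$ and $L'v=\ell'(v)\mathbf 1+\varepsilon_0\iota v$. Whenever $c_r\ne0$, set $p_r^1=Lv_r/\ell(v_r)$ and $p_r^2=L'v_r'/\ell'(v_r')$. For $6\le r\le R$, set $p_r^1=p_r^2=\mathbf 1+\varepsilon_0z_r$ and $c_r=0$.

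With $A_r=p_r^1\circ p_r^2$ and $y_r=\bar w(\mathbf 1+\varepsilon_0z_r)$, define $\theta$ and $\theta'$ by the decompositions

$$\mathcal M=\sum_{r=1}^RA_r\circ y_r,\qquad\mathcal M'=A_0\circ\Big(-\frac{c_0}{c_1}y_1\Big)+\sum_{r=2}^RA_r\circ\Big(y_r-\frac{c_r}{c_1}y_1\Big).$$

All further modes have profile $\mathbf 1$ and are suppressed. If $t$ and then $\varepsilon_0$ are small, both parameters lie in $\Theta_R$. In each, the third-mode vectors are independent. All weights of $\theta$ equal $\bar w$, while $\theta'$ has the weight $\bar w(1-c_2/c_1)$. Hence $\rho(\theta,\theta')\gtrsim1$. Writing $B=Lv_5\circ L'v_5'$, the linear relation gives

$$\mathcal M-\mathcal M'=0\quad(R\ge5),\qquad\mathcal M-\mathcal M'=B\circ y_1\quad(R=4).\tag{16}$$

**Both are well conditioned.** Let $\Pi$ be the identity if $R\ge5$. If $R=4$, let it project the first two modes onto $B^\perp$. We claim that, at both parameters,

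$$\|\Pi\dot{\mathcal M}\|\gtrsim|(\dot w,\dot p)|.\tag{17}$$

A tangent vector involves only $R$ vectors per mode besides $\mathbf 1,z_1,\dots,z_R$. Up to isometries, (17) is therefore a statement in a fixed dimension, independent of $I$. It suffices to prove injectivity.

Suppose $\Pi\dot{\mathcal M}=0$. Contracting with the dual basis in mode 3 and averaging the later modes shows that each $\dot A_r=\dot p_r^1\circ p_r^2+p_r^1\circ\dot p_r^2$ lies in the span of $B$ and the $A_j$. This span is block diagonal, with one block $LE\otimes L'E$ and a $1\times1$ block for each $j\ge6$. So $\dot p_r^1$ and $\dot p_r^2$ lie in the block of component $r$.

For $r\ge6$ they are then multiples of $p_r^1$ and $p_r^2$. For $r\le5$, pulling back gives a matrix $\dot v\circ e_{kl}+e_{ij}\circ\dot v'$ with zero diagonal, where $\{i,j,k,l\}=\{1,2,3,4\}$ and $\dot v,\dot v'\in E$. Thus $\dot v_k=\dot v_l=0$ and $\dot v_i'=\dot v_j'=0$, and the same conclusion follows. Having mean zero, $\dot p_r^1$ and $\dot p_r^2$ vanish. Finally, the $R$ matrices $\Pi A_r$ in either decomposition are independent, so all remaining derivatives vanish. This proves (17).

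**Rank at least five.** By (17) and Lemma 1, both parameters have $\mathrm{CR}\asymp I/T$. They have the same law by (16). Every estimator therefore has risk $\gtrsim1$ at one of them, and $G(\Theta_R)\asymp T/I$.

**Rank four.** Here $Lv_5$ and $L'v_5'$ have mean zero. For $0<\eta\le1$, let $U$ and $U'$ multiply these respective vectors by $\eta$ and fix their orthogonal complements. Apply $U$ to the first-mode profiles and $U'$ to the second-mode profiles of $\theta$ and $\theta'$. The new parameters lie in $\Theta_4$, and their weights are unchanged. By (16), their tensors differ by $O(\eta^2)$.

On $B^\perp$, the singular values of $U\otimes U'$ are at least $\eta$. So (17) gives $\lambda_0\gtrsim\eta$ at both new parameters.

We also have $\lambda_1\gtrsim1$. When the omitted mode is not 3, this follows from the independence of the third-mode vectors. For mode 3, by compactness it suffices to check that the four matrices remain independent at $\eta=0$. Modulo $v_5$ and $v_5'$,

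$$v_2\equiv v_1,\qquad v_4\equiv-v_3,\qquad v_3'\equiv v_1',\qquad v_4'\equiv-v_2'.$$

The matrices with $r=1,\dots,4$ thus become the product basis $\{v_1,v_3\}\otimes\{v_1',v_2'\}$. The one with $r=0$ is minus their sum, so any four are independent.

Take $\eta=cT^{-1/4}$ with $c$ small. The KL divergence is then small, so the risk is $\gtrsim1$ at one of the two parameters. At both, Lemma 1 gives $\mathrm{CR}\lesssim I/T+T^{-1/2}$. ∎

## 7 Shifted-Poisson Proof

Here $T=I^N$. Put $\mathcal Z=\mathcal X-\mathcal M$ and $t=\sqrt{I\log I/T}$, so that $\sqrt I\,t\le\sqrt{\log I/I}$. Let $\mathcal L$ be the objective in (6) divided by $T$.

Suppose that $\theta'\mapsto\mathcal F_{\theta'}$ is $O(1)$-Lipschitz on $\Theta_2$ in the supremum norms. Apply (10) with $s=CI\log I$ on a grid of mesh $1/T$. Bound the discretization error using $\langle|\mathcal Z|,\mathbf 1\rangle\lesssim1$, which also follows from (10). With probability $1-O(e^{-I})$, for all $\theta'$,

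$$|\langle\mathcal Z,\mathcal F_{\theta'}\rangle|\lesssim t\|\mathcal F_{\theta'}\|+t^2\|\mathcal F_{\theta'}\|_\infty+1/T.\tag{18}$$

*Proof of Theorem 3.* Take $\mathcal F_{\theta'}=\log\frac{\mathcal M_{\theta'}+1}{\mathcal M+1}$, entrywise. Strong concavity of the logarithm on bounded intervals gives

$$0\le\mathcal L(\tilde\theta)-\mathcal L(\theta)\le\langle\mathcal Z,\mathcal F_{\tilde\theta}\rangle-c\|\mathcal M_{\tilde\theta}-\mathcal M\|^2.$$

By (18), $\|\mathcal M_{\tilde\theta}-\mathcal M\|\lesssim t$ with probability $1-O(e^{-I})$. Now (13) and (4) give the upper bound.

**The true parameter.** For the lower bound, let $x\in\{\pm1\}^I$ have mean zero. Take both weights equal to $\bar w$, all profiles in modes $n\ge4$ equal to $\mathbf 1$, and

$$p_{1,2}^1=\mathbf 1\pm2\varepsilon_0x,\qquad p_{1,2}^2=\mathbf 1\pm\tfrac12\varepsilon_0x,\qquad p_{1,2}^3=\mathbf 1\pm\epsilon\sqrt{I/T}\,x.$$

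The small constant $\epsilon$ is chosen last. By (4), $\mathrm{CR}(\theta)\lesssim1/(\epsilon^2I)$. It suffices to show that $\mathbb P(\rho(\tilde\theta,\theta)\le\epsilon)\to0$ as $I\to\infty$.

Let $A=2\bar w(\mathbf 1+\varepsilon_0^2\,x\circ x)$ be the $(1,2)$ margin of $\mathcal M$, and put $\mathcal M_0=A\circ\mathbf 1$. Then $\|\mathcal M-\mathcal M_0\|_\infty\lesssim\epsilon\sqrt{I/T}$. Put $V=\operatorname{span}(\mathbf 1,x)$ and $\omega=1/(\mathcal M_0+1)$, and write $\langle\cdot,\cdot\rangle_\omega$ for the inner product weighted by $\omega$.

**A quadratic expansion.** Call $\theta'$ *close* if each of the following is at most a fixed large multiple of $t$:

- the norm of $\Delta=\mathcal M_{\theta'}-\mathcal M_0$;
- the distances of its profiles from $V$ in modes $1,2$;
- the distances of its profiles from $\mathbf 1$ in the other modes.

Let $A'$ be its $(1,2)$ margin, and let $\bar p_r^1,\bar p_r^2$ be the projections of its profiles onto $V$. Put

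$$\mathcal B'=\sum_r\sum_{n\ge3}w_r'\,\bar p_r^1\circ\bar p_r^2\circ(p_r'^n-\mathbf 1),\qquad\mathcal H=(A'-A)\circ\mathbf 1+\mathcal B'.$$

In $\mathcal B'$, the last factor occupies mode $n$ and the unlisted modes carry $\mathbf 1$.

Vectors satisfy $\|\cdot\|_\infty\le\sqrt I\|\cdot\|$, and the two norms are equivalent on $V\otimes V$. Comparing with $\sum_rw_r'\bar p_r^1\circ\bar p_r^2\circ\mathbf 1$ thus gives $\|\Delta\|_\infty\lesssim\sqrt I\,t$ for close $\theta'$. Every term of $\Delta-\mathcal H$ has at least two factors of norm $O(t)$, so $\|\Delta-\mathcal H\|\lesssim t^2$ and $\|\Delta-\mathcal H\|_\infty\lesssim It^2$. Consequently $\mathcal F=\log(1+\omega\Delta)-\omega\mathcal H$ has $\|\mathcal F\|\lesssim\sqrt I\,t^2$ and $\|\mathcal F\|_\infty\lesssim It^2$.

Up to a term free of $\theta'$,

$$\mathcal L(\theta')=\langle\mathcal X-\mathcal M_0,\,\omega\mathcal H+\mathcal F\rangle+\langle\mathcal M_0+1,\,\log(1+\omega\Delta)-\omega\Delta\rangle.$$

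Apply (18) to $\mathcal F$ and Taylor's theorem to the last term. The two parts of $\mathcal H$ are $\omega$-orthogonal. With probability tending to one, uniformly over close $\theta'$, we obtain

$$\mathcal L(\theta')=\text{const}+\Psi\big((A'-A)\circ\mathbf 1\big)+\Psi(\mathcal B')+o(I/T),\tag{19}$$

where $\Psi(\mathcal H)=\langle\mathcal X-\mathcal M_0,\mathcal H\rangle_\omega-\frac12\|\mathcal H\|_\omega^2$.

**The gain from fitting noise.** For a plane $K\subset V\otimes V$, let $\mathcal U_K$ be the sum over $n\ge3$ of the spaces $K\otimes\mathbf 1^\perp$, with $\mathbf 1^\perp$ in mode $n$. Then $\mathcal B'\in\mathcal U_{K'}$, where $K'=\operatorname{span}_r(\bar p_r^1\circ\bar p_r^2)$. Let $\Pi_K$ be the $\omega$-orthogonal projection onto $\mathcal U_K$. The maximum of $\Psi$ on $\mathcal U_K$ is $\frac12\|\Pi_K(\mathcal X-\mathcal M_0)\|_\omega^2$.

Put $\nu=A/(A+1)$. For $k\in V\otimes V$, the averages of $\omega k\mathcal Z$ over the $I$ slices of a mode $n\ge3$ are independent and centered. They have variance $(I/T)(\langle k,\nu k\rangle_\omega+o(1))$ and fourth moment $O(I^2/T^2)$. Apply the law of large numbers to their $4\times4$ empirical covariance in a basis of $V\otimes V$. Uniformly in $K$,

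$$\max_{\mathcal U_K}\Psi=\frac IT\Big(\frac{N-2}2\,\phi(K)+O(\epsilon)+o_P(1)\Big),\qquad\phi(K)=\sum_{j=1}^2\langle k_j,\nu k_j\rangle_\omega,\tag{20}$$

where $k_1,k_2$ is an $\omega$-orthonormal basis of $K$.

The true plane is $K_1=\operatorname{span}(A,\,2x\circ\mathbf 1+\frac12\mathbf 1\circ x)$. Compare it with $K_2=\operatorname{span}(A,\,x\circ\mathbf 1+\mathbf 1\circ x)$. In each, the second generator is $\omega$-orthogonal to $A$. The function $\nu$ takes two values, and the larger occurs where $x_ix_j=1$. The second generator of $K_2$ is supported there, while that of $K_1$ is not. So $\phi(K_2)-\phi(K_1)$ is a positive constant.

**A better competitor.** Suppose that $\rho(\tilde\theta,\theta)\le\epsilon$. The first two modes of $\tilde\theta$ then have dual bases of bounded norm. Contracting $\mathcal M_{\tilde\theta}-\mathcal M_0$ with them and taking margins shows that $\tilde\theta$ is close.

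Write $\tilde\theta$ in the coordinates (8), and replace $(a_1,a_2)$ by $(a_1/2,2a_2)$. This preserves the $(1,2)$ margin. It changes the associated plane from one within $O(\epsilon)$ of $K_1$ to a plane $K''$ within $O(\epsilon)$ of $K_2$. Choose the profiles in modes $n\ge3$ so that $\mathcal B''=\Pi_{K''}(\mathcal X-\mathcal M_0)$, which has norm $O(\sqrt{I/T})$.

The resulting parameter $\theta''$ is close. Its profiles are entrywise within $O(\epsilon)+o(1)$ of $\mathbf 1\pm\varepsilon_0x$ or $\mathbf 1$, so $\theta''\in\Theta_2$. By (19) and (20),

$$\mathcal L(\theta'')-\mathcal L(\tilde\theta)\ge\frac IT\Big(\frac{N-2}2\big(\phi(K_2)-\phi(K_1)\big)-O(\epsilon)-o_P(1)\Big).$$

For small $\epsilon$, this contradicts the maximality of $\tilde\theta$ outside an event of vanishing probability. ∎

## 8 Required Lemmas

### 8.1 Fisher Information and MSE Lemmas

**Lemma 1.** *A parameter is regular if and only if $\lambda_0>0$. In that case $\lambda_0\lesssim\lambda_1\lesssim1$ and*

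$$\mathrm{CR}(\theta)\asymp\frac1T\Big(\frac I{\lambda_1^2}+\frac1{\lambda_0^2}\Big).$$

**Lemma 2.** *Let $A$ be a two-way margin of $\mathcal M$, and let $Y$ be the corresponding margin of $\mathcal Y_1$. There is an estimator $\hat A$ such that*

$$\mathbb P(\|\hat A-A\|_{\rm op}>t)\lesssim\frac1{Tt^2}\qquad\text{for all }t\ge C\sqrt{I/T}.$$

*If $T\ge I^3$, one may take $\hat A=Y$.*

**Lemma 3.** *For $R\ge2$ and $m\ne n$, we have $H_mH_n\lesssim\sigma_R(M_{mn})\lesssim H_mD_n$.*

### 8.2 Minimax Lemma

Write $P_\mu$ for the product Poisson law with mean vector $\mu>0$.

**Lemma 4.** *Let $|v|,|v'|\le\mu/2$ entrywise, and suppose that a permutation of the coordinates fixes $\mu$ and negates both $v$ and $v'$. Put $Q_v=\frac12(P_{\mu+v}+P_{\mu-v})$. If $\sum v^2/\mu\le x$, $\sum v'^2/\mu\le x$ and $\sum(v-v')^2/\mu\le y$, then*

$$\mathrm{KL}(Q_{v'}\|Q_v)\lesssim y\min\{1,x\}.$$

### 8.3 Proof of Lemmas

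*Proof of Lemma 1.* Let $J$ be the derivative of $\theta\mapsto\mathcal M_\theta$, with the averaged inner product on each factor. The Fisher form is $\tau\sum\dot m_{\mathbf i}^2/m_{\mathbf i}\asymp T\|\dot{\mathcal M}\|^2$. Thus $\mathcal I_\theta\asymp(T/I)J^*J$ as forms with a common kernel, and $\mathrm{CR}\asymp T^{-1}\operatorname{tr}(J^*J)^\dagger$.

The map $\dot\theta\mapsto(\dot w,\dot p)$ is bounded, has a bounded right inverse, and has the rescalings as its kernel. So regularity means $\lambda_0>0$, and the least nonzero singular value of $J$ is then $\asymp\lambda_0$.

Let $W_n=\operatorname{span}_r(u_r^{(n)})$. Split the tangent space into the block where $\dot u_r^{(n)}\in W_n$ for all $r,n$, and $N$ blocks in which only mode $n$ moves, orthogonally to $W_n$. These blocks are mutually orthogonal, and so are their images. The first has bounded dimension. On the block for mode $n$, the operator $J^*J$ consists of $I-\dim W_n\asymp I$ copies of the Gram matrix of the tensors $\bigotimes_{m\ne n}u_r^{(m)}$. The least eigenvalue among these Gram matrices is $\asymp\lambda_1^2$. Summing reciprocal eigenvalues proves the lemma. ∎

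*Proof of Lemma 2.* Put $\epsilon=\sqrt{I/T}$, and let $\mathcal N$ be a maximal $\epsilon$-separated set of possible margins. Let $\hat A$ be a point of $\mathcal N$ nearest to $Y$, and fix $A_0\in\mathcal N$ with $\|A_0-A\|\le\epsilon$.

A difference of two margins has rank at most $2R$. It is a product of two $I\times2R$ factors, one with orthonormal columns. Volumetric covering of these factors shows that at most $(Cr/\epsilon)^{CI}$ points of $\mathcal N$ lie within $r\ge\epsilon$ of $A_0$.

If $A'\in\mathcal N$ is selected and $r=\|A'-A_0\|\ge4\epsilon$, then $\langle Y-A,A'-A_0\rangle\ge r^2/4$. Margins have bounded entries, so by (10) this has probability at most $2e^{-cTr^2}$. Summing over dyadic shells gives $\mathbb P(\|\hat A-A\|>t)\lesssim e^{-c'Tt^2}$ for $t\ge C\epsilon$. This suffices, since $\|\cdot\|_{\rm op}\le\|\cdot\|$.

If $T\ge I^3$, apply (10) to $g\circ g'$ over $1/4$-nets of the unit sphere, using $\|g\circ g'\|_\infty\le I$. For $s\ge CI$, with probability at least $1-2e^{-s/2}$,

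$$\|Y-A\|_{\rm op}\lesssim\sqrt{s/T}+Is/T\lesssim s/\sqrt{IT}.$$

Take $s=ct\sqrt{IT}$. ∎

*Proof of Lemma 3.* Let $P_nc=\sum_rc_rp_r^n$, so that $M_{mn}=P_mWP_n^*$. This gives the lower bound.

For the upper bound we may assume $H_m,H_n>0$. Choose a unit vector $c$ with $\|P_mc\|=H_m$. The Gram matrix $P_m^*P_m$ has positive entries, so $c$ is orthogonal to its positive Perron vector and has entries of both signs. Choose $y$ in the range of $P_n$ with $\langle y,p_r^n\rangle=c_r/w_r$. Two of these numbers differ by $\gtrsim1$, so $\|y\|\gtrsim1/D_n$. Hence $\sigma_R(M_{mn})\le\|M_{mn}y\|/\|y\|\lesssim H_mD_n$. ∎

*Proof of Lemma 4.* Joint convexity of KL divergence gives the bound $O(y)$. Now let $x\le1$. Put $\nu=\sqrt{\mu^2-v^2}$, $b=\mu-\nu$ and $(f,g)=\sum fg/\nu$. Then $\nu\ge\mu/2$ and $(b,b)\le\sum b\le x$. By symmetry, $(b,v)=(b,v')=0$. The Poisson mass functions satisfy

$$Q_v\ge\sqrt{P_{\mu+v}P_{\mu-v}}=e^{-\sum b}P_\nu,\qquad\sum\frac{P_{\nu+f}P_{\nu+g}}{P_\nu}=e^{(f,g)}.$$

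Therefore

$$\chi^2(Q_{v'}\|Q_v)\le e^{2x}\big[\cosh(v,v)+\cosh(v',v')-2\cosh(v,v')\big].$$

In the norms induced by $(\cdot,\cdot)$, the bracket equals $\sum_{j=2,4,\dots}\|v^{\otimes j}-v'^{\otimes j}\|^2/j!$. Telescoping bounds the $j$th numerator by $2j^2(2x)^{j-1}y$. The sum is $O(xy)$, and $\mathrm{KL}\le\chi^2$. ∎

## 9 Conclusions and Future Work

Uniform near-efficiency for Poisson CP factors is possible only at rank one. At rank two, the CRLB can understate the best achievable MSE by a factor of order $\sqrt I$ and by no more. The same holds at every fixed rank on $\Theta_R^*$, where (5) supplies the missing term. Without that restriction, the gap grows without bound in the total count from rank four on.

The exact gaps at ranks three and four remain open. In particular, we do not know whether the rank-three gap stays bounded as $T\to\infty$ with $I$ fixed. Theorem 2 leaves a constant-factor window between parts (b) and (c), and we have not tracked the dependence on $R$ or $N$. Finally, removing the shift from (6) makes $\phi$ in (20) constant, which eliminates the bias found in Section 7. Whether ordinary maximum likelihood attains the optimal gap $\sqrt I$ is open.
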